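# The exact number of limits needed to find the minimum-norm solution of a hierarchy of variational inequalities or convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized gradient-projection methods reach the minimum-norm common solution of compatible equilibrium and convex minimization problems with a single sequence. If the problems conflict, one ranks them and solves each over the solutions of its predecessor. We determine how many nested limits this requires. Consider $k$ variational inequalities with monotone $1$-Lipschitz operators, on a bounded closed convex subset of a Hilbert space of dimension $d$, where $d$ refers to the subset and $2\le d\le\infty$. Allow unrestricted computation between evaluations of the operators. The least number of limits is $\min\{k,d-1\}$ if evaluations are exact, and $\min\{k,d\}$ if they are available to any requested accuracy. The same numbers apply when any solution is accepted, and when every level minimizes a $C^\infty$ convex function. Thus nested Tikhonov regularization is optimal whenever $d>k$. As an application of the regularization scheme, we show that for globally subanalytic data in finite dimension, one explicit sequence suffices for every $k$.

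*Keywords:* Equilibrium problem, constrained convex minimization, hierarchical variational inequality, regularization, minimum-norm solution, solvability complexity index.

*2020 MSC:* 47J20, 90C25, 65Y20, 03E15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, bounded, closed and convex, and $P_C$ is the metric projection onto $C$. We write $d$ for the dimension of the affine hull of $C$, and assume $2\le d\le\infty$.

Firstly, a bifunction $\varphi:C\times C\to\mathbb R$ and a set $D\subset C$ define an equilibrium problem, with solution set
$$EP(\varphi,D)=\{z\in D:\ \varphi(z,y)\ge0\ \ \forall y\in D\}.$$
The choice $\varphi(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality for an operator $A$.

Secondly, if $A=\nabla g$ with $g$ convex, this is the problem of minimizing $g$ over $D$.

Thirdly, $k$ such problems listed in order of priority form a *hierarchy*:
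$$S_0=C,\qquad S_i=EP(\varphi_i,S_{i-1})\quad(1\le i\le k),\qquad q=P_{S_k}(0).\tag{1.1}$$
The point $q$ is its minimum-norm solution.

Regularization initially involves two limits: one solves the regularized problem, and the other removes the regularization. The idea of merging them goes back to Bakushinskii and Polyak [2]. In 2016, Tian and Zhang [19] merged them for an equilibrium problem together with a minimization problem, using
$$x_{n+1}=P_C\big(I-\lambda(\nabla g+\beta_nI)\big)Q_{r_n}x_n,\tag{1.2}$$
where $Q_r$ is the resolvent of $\varphi$. Their sequence converges strongly to the minimum-norm common solution, provided that the two problems have a solution in common.

Much work has aimed at a single convergent sequence without this compatibility. In 2005, Cabot [7] studied hierarchical minimization by slowly vanishing terms. For two levels in finite dimension, his method and that of Solodov [18] drive the distance to the solution set to zero. Cabot's stronger conclusions use conditions linking the parameters to the data. In 2009, Iiduka [14] treated three levels under a hypothesis on the generated sequence. Recent results use Hölderian error bounds or related integrability conditions [6, 9].

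On the negative side, Zhang et al. [21] showed in 2024 that zero-respecting first-order methods cannot approximate the optimal value of a two-level problem within a prescribed number of steps. Neumann [17] studied the noncomputability of single-level fixed point problems. These results do not say how many limits a hierarchy needs.

In this article we find that number. For monotone $1$-Lipschitz variational inequalities with exact evaluations, in the model of Definition 2.2, it is
$$\boxed{\min\{k,\ d-1\}.}\tag{1.3}$$
Each further level costs one further limit until the dimension is exhausted. The lower bound needs only one unknown $C^\infty$ convex function, followed by fixed linear objectives. It survives resolvent evaluations, derivatives of every order, randomization, weak convergence and a fixed positive error tolerance. With approximate evaluations, $d-1$ is replaced by $d$.

Counting nested limits is the subject of the solvability complexity index of Hansen [13] and Ben-Artzi et al. [3]. Its connection with Baire classes was used by Colbrook [10] for spectral problems. Our contribution is to realize every finite Borel level by a smooth convex hierarchy, and to prove a matching bound in terms of dimension.

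Section 4 gives a single convergent sequence for subanalytic data, and Section 5 works out an example.

## 2. Preliminaries

We use the customary conditions on a bifunction:

- (A1) $\varphi(x,x)=0$;
- (A2) $\varphi(x,y)+\varphi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$;
- (A4) $\varphi(x,\cdot)$ is convex and lower semicontinuous.

They are preserved by nonnegative linear combinations.

**Lemma 2.1** ([4, 11]). *Let $\varphi$ satisfy (A1)–(A4), and let $D\subset C$ be nonempty, closed and convex. Then $EP(\varphi,D)$ is nonempty, closed and convex, and equals*
$$\{z\in D:\ \varphi(y,z)\le0\ \ \forall y\in D\}.$$
*It is a singleton if $\varphi(x,y)+\varphi(y,x)\le-\|x-y\|^2$ for all $x,y\in D$.*

In particular, for $r>0$ and $x\in H$ there is a unique $z=Q_rx\in C$ with $r\varphi(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in C$.

**Definition 2.2.** Fix $C$ and $k\ge1$. An *instance* is a $k$-tuple of monotone $1$-Lipschitz maps $A_i:H\to H$, with $\varphi_i(x,y)=\langle A_ix,y-x\rangle$ in (1.1).

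An *exact query* at $x\in H$ returns either $A_ix$ or the resolvent $Q_rx$ of $\varphi_i$, for chosen $i$ and $r$. An *approximate query* $(i,x,j)$ returns a vector within $2^{-j}$ of $A_ix$. These vectors come from a fixed but arbitrary table, and a method must succeed for every admissible table.

A *finite procedure* makes queries adaptively, stops after finitely many on each instance, and outputs a point of $H$. Its queries, stopping decision and output may be arbitrary functions of the answers received.

A *scheme of height* $h\ge0$ is a family of finite procedures $\Gamma_{n_1,\dots,n_h}$, $n_i\in\mathbb N$, such that every limit in
$$\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_h}$$
exists in norm on each instance of the class considered. The final limit is its *result*.

In a *randomized weak scheme*, the procedures also depend measurably on a common random seed. On each instance, the limits need only exist weakly and almost surely.

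Every convergent iterative method that makes finitely many queries per step is a scheme of height one. Line searches, inertia and terminating inner loops are all allowed.

In a metrizable space, let $\Sigma_1$ be the class of open sets, $\Pi_m$ the complements of $\Sigma_m$ sets, and $\Sigma_{m+1}$ the countable unions of $\Pi_m$ sets. The classes increase with $m$, and $\Sigma_m$ is closed under countable unions and finite intersections. A map is *$\Sigma_m$-measurable* if preimages of open sets belong to $\Sigma_m$. Let $\Delta=\{0,1\}^{\mathbb N}$.

**Lemma 2.3** ([15, Theorems 22.16, 24.3 and 24.10]).

1. *Let $X$ be separable and metrizable, and $h\ge0$. A map $X\to\mathbb R^p$ is an $h$-fold iterated pointwise limit of continuous maps if and only if it is $\Sigma_{h+1}$-measurable.*
2. *For each $m\ge1$ there are disjoint $\Sigma_m$ sets $E_0,E_1\subset\Delta$ that are not contained in two disjoint $\Pi_m$ sets.*

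Part 2 combines the separation property of $\Pi_m$ with its failure for $\Sigma_m$.

**Lemma 2.4** ([20]). *Suppose that $0\le a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\delta_n\to0$. Then $a_n\to0$.*

We now prove the three lemmas on which (1.3) rests. The first shows that one linear objective can express one quantifier.

For a nonempty compact convex $K\subset\mathbb R^m$, let $K^*$ be the set left after successively minimizing $x_1,\dots,x_{m-1}$ over $K$. Let $\operatorname{lex}K$ be the point of $K^*$ with least last coordinate.

**Lemma 2.5.** *Let $E_0,E_1\subset\Delta$ be disjoint $\Sigma_m$ sets. There are nonempty convex sets $K(\omega)\subset[0,1]^m$, with closed graph over $\Delta$, such that*
$$\{x_m:x\in K(\omega)^*\}=\begin{cases}\{0\},&\omega\in E_0,\\ \{1\},&\omega\in E_1,\\ [0,1],&\text{otherwise.}\end{cases}\tag{2.1}$$

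*Proof.* For $m=1$, define $K(\omega)$ by the right side of (2.1). Its graph is closed because $E_0$ and $E_1$ are open.

Assume the lemma for $m$, and let $E_0,E_1$ be disjoint $\Sigma_{m+1}$ sets. For $j=0,1$, write $E_j=\bigcup_{n\ge1}E_{j,n}$ with $E_{j,n}\in\Pi_m$. Apply the induction hypothesis to the pair $(\emptyset,\Delta\setminus E_{j,n})$. This gives $K_{j,n}$ such that the last coordinate of $\operatorname{lex}K_{j,n}(\omega)$ is $0$ on $E_{j,n}$ and $1$ elsewhere. Form the Minkowski sums
$$L_j(\omega)=\sum_{n\ge1}2^{-n}K_{j,n}(\omega)\subset[0,1]^m.$$
They are convex, and a diagonal subsequence argument shows that their graphs are closed.

The minimizers of a linear function over such a sum are exactly the weighted sums of its minimizers over the summands. Hence $\operatorname{lex}$ commutes with these sums. Writing $\operatorname{lex}L_j=(u_j,\alpha_j)\in\mathbb R^{m-1}\times\mathbb R$, we get $\alpha_j<1$ on $E_j$ and $\alpha_j=1$ elsewhere.

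Let $J$ be the linear map that replaces the last coordinate by zero, and put
$$M_0=\tfrac12(L_0+JL_1),\qquad M_1=\tfrac12(JL_0+L_1).$$
Then $\operatorname{lex}M_j=\frac12(u_0+u_1,\alpha_j)$, so these two points agree in their first $m-1$ coordinates. Define
$$K=\{(y,s):\ 0\le s\le1,\ y\in(1-s)M_0+sM_1\}\subset[0,1]^{m+1}.$$
This is the convex hull of $M_0\times\{0\}$ and $M_1\times\{1\}$, and it has closed graph. Its slice at height $s$ has lexicographic minimum
$$\tfrac12\big(u_0+u_1,\ (1-s)\alpha_0+s\alpha_1\big).$$
Therefore the heights occurring in $K^*$ are the minimizers of $(1-s)\alpha_0+s\alpha_1$ over $[0,1]$. This is (2.1). $\square$

The second lemma cuts a solution set by a perturbation that is invisible away from that set. For a different construction of smooth convex functions from nested convex sets, see Bolte and Pauwels [5].

Fix a convex $C^\infty$ function $\eta:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and has $\eta'=1$ on $[1,\infty)$.

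**Lemma 2.6.** *Let $f:\mathbb R^p\to[0,\infty)$ be convex and $C^\infty$, and suppose that $P=\{f=0\}$ is compact with nonempty interior. Let $\ell$ be affine, $\epsilon>0$ and $\nu\in\mathbb N$. There is a convex $C^\infty$ function $\tilde f\ge f$ such that:*

1. *$\{\tilde f=0\}=P\cap\{\ell\le0\}$;*
2. *$\tilde f(x)=f(x)$ whenever $\operatorname{dist}(x,P)\ge\epsilon$;*
3. *$\sup_x\|D^j(\tilde f-f)(x)\|\le\epsilon$ for $0\le j<\nu$.*

*Proof.* For $0<c<1$, set
$$f_c=f+c\,\eta(\ell-f/c).$$
The function $(u,v)\mapsto u+c\,\eta(v-u/c)$ is convex. It is nondecreasing in $u$, since $0\le\eta'\le1$. Hence $f_c$ is convex. Clearly $f_c\ge f$, and property 1 holds.

The difference $f_c-f$ is supported in $W_c=\{f\le c\ell\}$. A convex function with a nonempty compact set of minimizers grows at least linearly. So, for small $c$, the sets $W_c$ lie in a fixed ball, and $f\le Mc$ on $W_c$ for a constant $M$. This gives property 2 for small $c$.

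Choose a ball $B\subset P$. Let $x\in W_c$ and $r=c^{1/\nu}$. By convexity,
$$0\le f(x+ry)\le Mc\qquad\forall y\in B-x.$$
Thus the Taylor polynomial of degree $\nu-1$ of $y\mapsto f(x+ry)$ at $0$ is $O(c+r^\nu)=O(c)$ on $B-x$. This ball has fixed radius and bounded center. By equivalence of norms on polynomials of bounded degree, the coefficients are $O(c)$, uniformly in $x$. In other words,
$$\|D^jf(x)\|=O(c^{1-j/\nu})\qquad(x\in W_c,\ j<\nu).$$
Consequently $\|D^j(\ell-f/c)\|=O(c^{-j/\nu})$ on $W_c$. The chain rule gives $\|D^j(f_c-f)\|=O(c^{1-j/\nu})$ for $j<\nu$. Take $\tilde f=f_c$ with $c$ sufficiently small. $\square$

The third lemma shows that a level which preserves the dimension of the solution set costs no limit. A *box* will mean a product of compact intervals with rational endpoints, possibly degenerate.

**Lemma 2.7.** *Let $X$ be separable and metrizable, $D\subset\mathbb R^p$ compact and convex, and $m\ge1$. Let $S_0(\omega)\subset D$, $\omega\in X$, be nonempty convex sets of dimension at most $m$, with closed graph. Let $A_1,\dots,A_N:X\times D\to\mathbb R^p$ be continuous, and monotone in the second variable. Let $S_i(\omega)$ be the solution set of the variational inequality for $A_i(\omega,\cdot)$ on $S_{i-1}(\omega)$. Assume that $S_N(\omega)=\{q(\omega)\}$ for every $\omega$. For $0\le b\le N$, put*
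$$Y_b=\{\omega:\dim S_b(\omega)=m\},\qquad T_b=\{x\in S_0:\ A_ix\perp S_0-S_0\ \text{ for }1\le i\le b\}.$$
*Then:*

1. *$T_b\subset S_b$, with equality on $Y_b$.*
2. *$q$ is $\Sigma_{m+1}$-measurable.*
3. *Suppose that $m\ge2$, that every $Y_b$ is open, and that the restriction of $S_b$ to $Y_b$ is lower semicontinuous with closed graph. Then $q$ is $\Sigma_m$-measurable.*

*Proof.* The inclusion $T_b\subset S_b$ follows by induction on $b$. If $\dim S_b=m$, a relative interior point of $S_b$ is interior to each of $S_0,\dots,S_b$ within their common affine hull. The variational inequalities then put it in $T_b$. Taking closures proves assertion 1.

We prove assertions 2 and 3 together, by induction on $m$.

*Step 1: assertion 2 for $m=1$.* It suffices to show that $\{\ell(q)>c\}\in\Sigma_2$ for every linear functional $\ell$ and every real $c$. The set
$$O=\{\omega:S_0(\omega)\subset\{\ell>c\}\}$$
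is open. For rational $c'>c$, let $X_{c'}$ be the closed set of parameters for which $S_0$ meets both $\{\ell=c\}$ and $\{\ell=c'\}$. On $X_{c'}$ the respective intersection points $u,v$ are unique. They have closed graphs and lie in $D$, so they are continuous. Put $\gamma_i=\langle A_iv,v-u\rangle$.

If all $\gamma_i$ vanish, then $v\in T_N$, so $q=v$. Otherwise let $\gamma_i$ be the first nonzero one. Then $v\in S_{i-1}$, and
$$\langle A_iv,q-v\rangle\le\langle A_iq,q-v\rangle\le0.$$
Since $q-v$ is a multiple of $v-u$, we get $\ell(q)\ge c'$ if $\gamma_i<0$, and $\ell(q)\le c'$ if $\gamma_i>0$.

Let $X'_{c'}\subset X_{c'}$ be the set where all $\gamma_i$ vanish or the first nonzero one is negative. It is a finite union of locally closed sets, and so belongs to $\Sigma_2$. We claim that
$$\{\ell(q)>c\}=O\cup\bigcup_{c'}X'_{c'}.$$
The inclusion from right to left was just shown. Conversely, if $\ell(q)>c$ and $\omega\notin O$, then $\omega\in X'_{c'}$ for every rational $c'\in(c,\ell(q))$.

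*Step 2: assertion 2 for $m-1$ implies assertion 3 for $m$.* First, $S_{b+1}$ has closed graph over $Y_b$. Indeed, let $\omega_n\to\omega$ in $Y_b$, and let $x_n\in S_{b+1}(\omega_n)$ converge to $x$. Then $x\in S_b(\omega)$. Each $y\in S_b(\omega)$ is a limit of points $y_n\in S_b(\omega_n)$, and we may pass to the limit in $\langle A_{b+1}(\omega_n,x_n),y_n-x_n\rangle\ge0$.

Since $Y_N=\emptyset$, the sets $X\setminus Y_0$ and $Y_b\setminus Y_{b+1}$, $0\le b<N$, partition $X$. On these pieces, restart the hierarchy at $S_0$ and $S_{b+1}$, respectively. The starting sets have closed graph and dimension at most $m-1$. Hence $q$ is $\Sigma_m$-measurable on each piece. The pieces are locally closed, so they belong to $\Sigma_2\subset\Sigma_m$. Thus $q$ is $\Sigma_m$-measurable on $X$.

*Step 3: assertion 3 for $m$ implies assertion 2 for $m$.* Call a tuple of boxes $\mathcal R=(R_0,\dots,R_m)$ a *frame* if every choice of points $y_j\in R_j$ is affinely independent. Let $X_{b,\mathcal R}$ consist of those $\omega$ for which there are $y_j\in S_0(\omega)\cap R_j$ with
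$$\langle A_iy_j,\ y_l-y_0\rangle=0\qquad(1\le i\le b,\ \ 0\le j,l\le m).$$
This set is closed, by compactness. By assertion 1, $Y_b=\bigcup_{\mathcal R}X_{b,\mathcal R}$.

On $X_{b,\mathcal R}$, a point $x\in S_0$ lies in $S_b=T_b$ exactly when there are $y_j\in S_0\cap R_j$ with $\langle A_ix,y_l-y_0\rangle=0$ for all $i\le b$ and all $l$. Hence $S_b$ has closed graph over $X_{b,\mathcal R}$. For every box $R$, the set
$$X_{b,\mathcal R,R}=\{\omega\in X_{b,\mathcal R}:\ S_b(\omega)\cap R\ne\emptyset\}$$
is therefore closed.

Refine the topology of $X$ by declaring the countably many closed sets $X_{b,\mathcal R}$ and $X_{b,\mathcal R,R}$ to be open. The new topology is separable and metrizable, since their indicator functions embed it in $X\times\Delta$. In it, $Y_b$ is open, and $S_b$ is lower semicontinuous with closed graph over $Y_b$. So $q$ is $\Sigma_m$-measurable for the new topology.

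Every new open set is a countable union of old locally closed sets, and hence is an old $\Sigma_2$ set. By induction, every new $\Sigma_m$ set is an old $\Sigma_{m+1}$ set. $\square$

## 3. Main results

We start with implicit and explicit regularization. Theorem 3.1 iterates the known viscosity selection principle [1, 8], and its proof is included for completeness.

For $t=(t_1,\dots,t_k)\in[0,\infty)^k$ and $1\le i\le k+1$, put
$$\psi_i(x,y)=\langle x,y-x\rangle+\sum_{j=i}^kt_j\varphi_j(x,y).$$
If the $\varphi_j$ satisfy (A1)–(A4), then $EP(\psi_i,S_{i-1})$ is a single point $z_i(t_i,\dots,t_k)$ by Lemma 2.1. Note that $z_{k+1}=q$. We write $z(t)=z_1(t)$.

**Theorem 3.1.** *Let $\varphi_1,\dots,\varphi_k$ satisfy (A1)–(A4). With the other parameters fixed, $z_i\to z_{i+1}$ strongly as $t_i\to\infty$. Hence*
$$q=\lim_{t_k\to\infty}\cdots\lim_{t_1\to\infty}z(t).\tag{3.1}$$

*Proof.* Write $u_s$ for $z_i$ at $t_i=s$. Its defining inequality and (A2) give
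$$s\varphi_i(y,u_s)+\psi_{i+1}(y,u_s)+\|u_s-y\|^2\le0\qquad\forall y\in S_{i-1}.\tag{3.2}$$
Take any sequence $s\to\infty$ along which $u_s$ converges weakly, say to $u\in S_{i-1}$. By (A4), the bifunctions are weakly lower semicontinuous in their second variable. Dividing (3.2) by $s$ gives $\varphi_i(y,u)\le0$ for all $y\in S_{i-1}$. Thus $u\in S_i$.

For $y\in S_i$, the first term of (3.2) is nonnegative. Along our sequence, therefore,
$$\psi_{i+1}(y,u)+\limsup\|u_s-y\|^2\le0.$$
Lemma 2.1 gives $u=z_{i+1}$, and the choice $y=u$ gives strong convergence. As $C$ is weakly sequentially compact, the whole family converges. $\square$

For an instance $(A_1,\dots,A_k)$, define
$$F_t=I+\sum_{i=1}^kt_iA_i,\qquad\Lambda_t=1+\sum_{i=1}^kt_i,\qquad G_t=P_C(I-\Lambda_t^{-2}F_t).$$
The operator $F_t$ is $1$-strongly monotone and $\Lambda_t$-Lipschitz. Expanding the square gives
$$\|G_tx-G_ty\|\le\sqrt{1-\Lambda_t^{-2}}\,\|x-y\|\le\Big(1-\frac1{2\Lambda_t^2}\Big)\|x-y\|.\tag{3.3}$$
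The fixed point of $G_t$ is $z(t)$.

**Theorem 3.2.** *Fix $x_0\in C$. For $t=(n_1,\dots,n_k)\in\mathbb N^k$, let $\Gamma_t$ be the point obtained from $x_0$ by $\Lambda_t^3$ applications of $G_t$. This is a scheme of height $k$ whose result is $q$ on every instance.*

*Proof.* By (3.3), $\|\Gamma_t-z(t)\|\le e^{-\Lambda_t/2}\operatorname{diam}C$, which tends to zero as $n_1\to\infty$. Apply (3.1). $\square$

The next theorem shows that none of these $k$ limits can be removed when $d>k$. Hiding information near the solution set is in the spirit of the resisting oracles of Nemirovsky and Yudin [16].

**Theorem 3.3.** *Let $m=\min\{k,d-1\}$. There are $\varepsilon>0$ and continuous linear functions $g_2,\dots,g_k$ with the following property. Consider the instances $A_i=\nabla g_i$, where $g_1$ ranges over the convex $C^\infty$ functions on $H$ with $1$-Lipschitz gradient. No randomized weak scheme of height less than $m$, using exact queries, has a result within $\varepsilon$ of $S_k$ with probability at least $2/3$ on all these instances. This remains true if a query at $x$ also returns $g_1(x)$ and all derivatives of $g_1$ at $x$.*

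*Proof.* *Step 1: the solution sets.* Since $d\ge m+1$, the set $C$ contains a cube
$$x_0+\rho\sum_{j=1}^{m+1}[0,1]e_j$$
with $\rho>0$ and orthonormal $e_j$. Define $\pi:H\to\mathbb R^{m+1}$ by $(\pi x)_j=\langle x-x_0,e_j\rangle/\rho$. Put
$$g_{j+1}=\langle e_j,\cdot\rangle\quad(1\le j<m),\qquad g_j=0\quad(m<j\le k),\qquad\varepsilon=\rho/3.$$
Take $E_0,E_1$ from Lemma 2.3(2), and then $K$ from Lemma 2.5.

For a binary word $\sigma$ of length $n$, consider the closed dyadic cubes of side $2^{-n}$ in $[0,1]^m$ that meet $K(\omega)$ for some $\omega$ beginning with $\sigma$. Let $P_\sigma$ be the convex hull of their union. These polytopes have nonempty interior and decrease when $\sigma$ is extended. Write $\omega|n$ for the first $n$ bits of $\omega$. Since $K$ has closed graph and convex values in a compact cube,
$$\bigcap_nP_{\omega|n}=K(\omega).$$

*Step 2: the functions.* For every word $\sigma$ of length $n$ and every closed dyadic interval $I\subset[0,1]$ of length $2^{-n}$, we construct a nonnegative convex $C^\infty$ function $f_{\sigma,I}$ on $\mathbb R^{m+1}$ with zero set $P_\sigma\times I$.

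For $n=0$, take $\sum_j[\eta(-y_j)+\eta(y_j-1)]$. For $n\ge1$, start from the function of the parent word and parent interval. Apply Lemma 2.6 once for each facet of $P_\sigma\times I$. We arrange that the total increment

- is nonnegative;
- vanishes at distance at least $2^{-n}$ from the parent's zero set;
- has all derivatives of orders $0,\dots,n+1$ bounded by $2^{-n}$.

Given an irrational $\theta\in(0,1)$, let $I_n$ be the dyadic interval of length $2^{-n}$ containing it. The limit $f_\omega=\lim_nf_{\omega|n,I_n}$ is convex and $C^\infty$, with zero set $K(\omega)\times\{\theta\}$.

All these functions have a common Hessian bound, independent of $\theta$. So there is $\kappa\in(0,\rho]$ such that
$$g_{\sigma,I}=\kappa f_{\sigma,I}\circ\pi,\qquad g_\omega=\kappa f_\omega\circ\pi$$
have $1$-Lipschitz gradients. Each is an admissible choice of $g_1$. For $g_1=g_\omega$, the inclusion $\pi(C)\supset[0,1]^{m+1}$ gives
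$$S_k=C\cap\pi^{-1}\big(K(\omega)^*\times\{\theta\}\big).\tag{3.4}$$

The construction has the following locality property.

**(L)** If $\pi y\notin K(\omega)\times\{\theta\}$, there are $n_0$ and a neighborhood of $y$ on which $g_\omega$ coincides with every $g_{\omega|n,I_n}$, $n\ge n_0$, and with every $g_{\omega'}$ such that $\omega'|n_0=\omega|n_0$.

Indeed, for large $n_0$ the distance from $\pi y$ to $P_{\omega|n_0}\times I_{n_0}$ exceeds $2^{-n_0}$. Along any continuation, all later increments vanish outside the $2^{-n_0}$-neighborhood of that polytope.

*Step 3: the choice of $\theta$.* Suppose that a scheme as in the statement exists. By adding dummy indices, we may assume that its height is $m-1$.

Run each of its countably many procedures on each of the countably many functions $g_{\sigma,I}$. For each query point $x$ in these runs, record the last coordinates of $\pi x$ and $\pi P_Cx$. We obtain countably many real random variables, each defined on the event that the query occurs. Together they have countably many atoms. Choose an irrational $\theta\in(0,1)$ that is not one of these atoms.

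Call $x$ *safe* if neither $\pi x$ nor $\pi P_Cx$ has last coordinate $\theta$. For almost every seed, all queries in all the runs just described are safe.

*Step 4: each output is locally constant in $\omega$.* Consider a query at a safe point $x$. We claim that its answer for $g_\omega$ is also its answer for all the functions listed in (L), with a suitable $n_0$.

Queries about $g_2,\dots,g_k$ do not depend on $g_1$. For values and derivatives of $g_1$, apply (L) at $x$. For a resolvent, let $y=Q_rx$ be the answer for $g_\omega$. If $\pi y\in K(\omega)\times\{\theta\}$, then $\nabla g_\omega(y)=0$, so $y=P_Cx$, contradicting safety. Thus (L) applies at $y$, and $y$ satisfies the resolvent inequality for the other functions too. This proves the claim.

Fix a seed as in Step 3, a procedure $\Gamma$ of the scheme, and $\omega\in\Delta$. Let $x^1,\dots,x^l$ be its query points on $g_\omega$. If $x^1,\dots,x^{j-1}$ are safe, then for large $n$ the run on $g_{\omega|n,I_n}$ receives the same first $j-1$ answers. It therefore also queries $x^j$, so $x^j$ is safe by Step 3.

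By induction, all $l$ queries are safe. Hence the whole run, including its output, is unchanged when $\omega$ is replaced by any sufficiently close $\omega'$.

*Step 5: the contradiction.* Define the bounded, weakly continuous function
$$\chi(x)=\min\{1,\max\{0,\,3(\pi x)_m-1\}\}.$$
By Step 4 and dominated convergence, $\omega\mapsto\mathbb E\,\chi(\Gamma(g_\omega))$ is continuous for each procedure $\Gamma$ of the scheme.

Let $s(\omega)$ be the expectation of $\chi$ at the result of the scheme on $g_\omega$. Applying dominated convergence at each limit shows that $s$ is an $(m-1)$-fold iterated limit of continuous functions. By Lemma 2.3(1), the disjoint sets $\{s\le1/3\}$ and $\{s\ge2/3\}$ belong to $\Pi_m$.

By (2.1) and (3.4), if $\omega\in E_j$, then $\chi=j$ at every point within $\varepsilon$ of $S_k$. The success probability therefore gives
$$E_0\subset\{s\le1/3\},\qquad E_1\subset\{s\ge2/3\}.$$
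This contradicts the choice of $E_0$ and $E_1$. $\square$

In finite dimension, the number of limits stops growing with $k$.

**Theorem 3.4.** *Let $2\le d<\infty$. For every $k$ there is a scheme of height $d-1$, using only exact values $A_ix$ with $x\in C$, whose result is $q$ on every instance.*

*Proof.* Append $A_{k+1}=I$, so that $S_{k+1}=\{q\}$. Projecting the operators onto the direction space of the affine hull of $C$ does not change the sets $S_i$. After doing so and choosing coordinates, we may assume that $C\subset\mathbb R^d$ has nonempty interior.

Fix a countable dense set $Z\subset C$. Encode an instance by the answers to the countably many questions "is $A_iz\in R$?", where $z\in Z$ and $R$ is a box. Each bit costs one query, and the bits determine the operators on $C$. Let $X\subset\Delta$ be the set of codes. By the common Lipschitz bound, each $A_i$ is jointly continuous on $X\times C$.

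We verify the hypotheses of Lemma 2.7(3) with $S_0=C$ and $m=d$. Here
$$T_b=\{x\in C:\ A_1x=\dots=A_bx=0\},$$
which has closed graph. Since $\{0\}$ is a box, the condition $z\in T_b$ defines an open subset of $X$ for each $z\in Z$.

By Lemma 2.7(1), a code lies in $Y_b$ exactly when $T_b$ contains $d+1$ affinely independent points of $Z$. So $Y_b$ is open. On $Y_b$ we have $S_b=T_b$, and $Z\cap S_b$ is dense in the full-dimensional convex set $S_b$. Thus $S_b$ is lower semicontinuous there. It follows that $q$ is $\Sigma_d$-measurable.

By Lemma 2.3(1), $q$ is an iterated limit of continuous maps $\phi_{n_1,\dots,n_{d-1}}:X\to\mathbb R^d$. Define $\Gamma_{n_1,\dots,n_{d-1}}$ as follows. Read bits until the corresponding $\phi$ has oscillation at most $1/n_1$ on the codes consistent with them. Then output a preassigned value taken by $\phi$ on those codes. Continuity ensures termination, and the error vanishes in the innermost limit. $\square$

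**Theorem 3.5.** *Let $C$ be bounded, closed and convex, of dimension $2\le d\le\infty$, and let $k\ge1$. The least height of a scheme that finds $q$ for every hierarchy of $k$ monotone $1$-Lipschitz variational inequalities on $C$ is*

1. *$\min\{k,d-1\}$ with exact queries;*
2. *$\min\{k,d\}$ with approximate queries.*

*Both numbers are unchanged if any point of $S_k$ is accepted as the result, if the operators are restricted to gradients of convex $C^\infty$ functions, or both.*

*Proof.* Part 1 and its variants follow from Theorems 3.2–3.4. We turn to approximate queries.

For height $k$, run Theorem 3.2 with evaluation errors at most $\Lambda_t^{-4}$. Each step changes by at most this amount. Since $G_t$ is nonexpansive, the total error is at most $1/\Lambda_t$, which vanishes in the innermost limit.

For height $d<\infty$, use the coordinates and the set $Z$ from Theorem 3.4. Let $X$ consist of all tables of rational vectors $w_{i,z,j}$, $z\in Z$, satisfying $\|w_{i,z,j}-A_iz\|\le2^{-j}$ for some instance. Give $X$ the topology induced by the product of discrete topologies. A table determines the operators on $C$, and they are jointly continuous on $X\times C$. Its entries can be obtained by approximate queries followed by a fixed rounding rule. By Lemma 2.7(2), $q$ is $\Sigma_{d+1}$-measurable. The last paragraph of the proof of Theorem 3.4, with entries in place of bits, gives a scheme of height $d$.

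For the lower bound, put $m=\min\{k,d\}$. Repeat Steps 1 and 2 of Theorem 3.3 in $\mathbb R^m$, omitting the intervals and the coordinate $\theta$. We obtain functions with
$$\sup_x\|\nabla g_\omega(x)-\nabla g_{\omega|j}(x)\|\le2^{-j}.$$
Answer the query $(1,x,j)$ by $\nabla g_{\omega|j}(x)$, and answer the other levels exactly. Each answer depends on finitely many bits of $\omega$, so the output of every finite procedure is locally constant in $\omega$. Step 5 then excludes every height below $m$. $\square$

**Remark 3.6.**

(i) For the instances of Theorem 3.3 and $t_1>0$, the point $z(t)$ is a single resolvent evaluation of $\nabla g_1$ at a known point. So when $d>k$, no rule based on the queries can merge two of the limits in (3.1) for all instances, even if the regularized problems are solved exactly.

(ii) Let $k=2$ and $A_2=\nabla g$. If some equilibrium minimizes $g$ over $C$, then $S_2$ is the common solution set treated in [19], and (1.2) has height one. For $d\ge3$, this hypothesis cannot simply be dropped, whatever iteration replaces (1.2).

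(iii) The schemes of heights $d-1$ and $d$ establish what the queries allow. We do not claim that they are practical.

## 4. Application

The lower bound concerns $C^\infty$ data. We now show that it disappears for analytic or semialgebraic data in finite dimension.

Globally subanalytic sets and maps include the semialgebraic ones. They also include restrictions to a compact semialgebraic set of maps that are real analytic near it. The class is closed under first-order definitions, and each real function on a half-line in this class is eventually bounded by a power [12]. These facts let us choose separated parameter scales, of the kind used in [7], independently of the data.

**Theorem 4.1.** *Let $H$ be finite-dimensional. Suppose that the compact convex set $C$ and the restrictions to $C$ of the monotone $1$-Lipschitz maps $A_1,\dots,A_k$ are globally subanalytic. Put*
$$t_1(n)=n^{1/4},\qquad t_{i+1}(n)=\log(1+t_i(n)).$$
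*For every $x_1\in C$, the sequence*
$$x_{n+1}=P_C\Big(x_n-\Lambda_{t(n)}^{-2}\Big(x_n+\sum_{i=1}^kt_i(n)A_ix_n\Big)\Big)\tag{4.1}$$
*converges to $q$.*

*Proof.* Let $M=\max_i\sup_{x\in C}\|A_ix\|$. Adding the variational inequalities for two parameter vectors and using strong monotonicity gives
$$\|z_i(t)-z_i(t')\|\le M\sum_{j\ge i}|t_j-t'_j|.\tag{4.2}$$
Hence the convergence $z_i\to z_{i+1}$ in Theorem 3.1 is uniform when $t_{i+1},\dots,t_k$ remain bounded.

Fix $\epsilon>0$ and $i<k$. Let $N_i(T)$ be the infimum of those $s\ge0$ such that $\|z_i-z_{i+1}\|\le\epsilon$ whenever $t_i\ge s$ and $t_{i+1},\dots,t_k\in[0,T]$. This function is finite and globally subanalytic. Thus $N_i(T)<e^T-1$ for large $T$.

Take $T=t_{i+1}(n)$. Then $t_i(n)=e^T-1$, and all later parameters are at most $T$. So $\|z_i-z_{i+1}\|\le\epsilon$ at $t(n)$ for large $n$. The same holds for $i=k$, because $t_k(n)\to\infty$. Summing over $i$ shows that $z(t(n))\to q$.

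Let $a_n=\|x_n-z(t(n))\|$. Each increment $t_i(n+1)-t_i(n)$ is at most $n^{-3/4}$. By (3.3) and (4.2),
$$a_{n+1}\le\Big(1-\frac1{2\Lambda_{t(n)}^2}\Big)a_n+Mk\,n^{-3/4}.$$
Since $n^{1/2}\le\Lambda_{t(n)}^2\le(k+1)^2n^{1/2}$, Lemma 2.4 gives $a_n\to0$. $\square$

For example, consider a split feasibility problem with ranked requirements $B_ix\in D_i$. Let the $B_i$ be matrices with $\|B_i\|\le1$. Let $C$ be compact, convex and semialgebraic, and let the $D_i$ be nonempty, closed, convex and semialgebraic. With $A_i=B_i^*(I-P_{D_i})B_i$, the sequence (4.1) converges to the point of least norm among those that successively minimize
$$\operatorname{dist}(B_1x,D_1),\ \dots,\ \operatorname{dist}(B_kx,D_k)$$
over $C$. The requirements need not be compatible.

## 5. An example

We close with a calculation showing what the separate limits do.

**Example 5.1.** Let $C=[0,1]^3$, $k=2$ and $g_2(x)=x_1$. For $a_0,a_1,\theta\in(0,1)$, suppose that the first level has solution set
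$$S_1=\{(x_1,x_2,\theta):\ 0\le x_2\le1,\ \ (1-x_2)a_0+x_2a_1\le x_1\le1\}.$$
Up to scale, such trapezoids are the sets of Lemma 2.5 for $m=2$. Put $\delta=a_0-a_1$. Then
$$q=\begin{cases}(a_1,1,\theta),&\delta>0,\\ (a_0,0,\theta),&\delta\le0.\end{cases}$$
The inner limit $z_2(t_2)$ minimizes $t_2x_1+\frac12\|x\|^2$ over $S_1$. Its second coordinate is
$$P_{[0,1]}\left(\frac{\delta(t_2+a_0)}{1+\delta^2}\right).$$
Thus the first limit locates the edge determined by $a_0$ and $a_1$, and the second decides which way that edge tilts. Lemma 2.5 repeats this comparison, using one more dimension and one more linear objective each time.
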